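# Reciprocity in Vector Gaussian Hypothesis Testing, and the Exact Interactive Exponent at Large Rates on an Open Set of Covariance Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe the two parts of a Gaussian vector source and exchange messages in order to discriminate between two positive definite covariance matrices. For every such pair we prove an explicit upper bound on the type-II error exponent, valid for any number of rounds. The bound obeys a reciprocity law: its value is given by one Gaussian test channel placed at either terminal. As a consequence, neither interaction nor the choice of direction can save more rate than the exponent itself. We then show that two messages achieve the bound exactly, at all sufficiently large rates, on an explicit open set of covariance pairs. For equal dimensions this exponent has a closed parametric form. When both dimensions are at least two, the set has a nonempty open subset on which one-way communication, in either direction, loses a constant amount of rate at large rates.

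## I. Introduction

A sensor observes $X^n=(X_1,\dots,X_n)$ with $X_t\in\mathbb R^m$, and a detector observes $Y^n$ with $Y_t\in\mathbb R^q$. The pairs $Z_t=(X_t,Y_t)$ are i.i.d., with law

$$\mathcal H=0:\ P=\mathcal N(0,K),\qquad\qquad \mathcal H=1:\ \bar P=\mathcal N(0,\bar K),$$

where $K,\bar K\succ0$. The terminals communicate at total rate $R$ and then guess $\mathcal H$. The type-I error probability must vanish, and the type-II error probability should decay as fast as possible.

The one-way problem goes back to Ahlswede and Csiszár [1] and Han [2]. Shimokawa, Han and Amari [3] added binning, and their scheme was refined in [4]. Binning lowers the rate of a description $U$ from $I(U;X)$ to $I(U;X|Y)$. However, a wrongly decoded description can cause a type-II error, and guarding against this generally costs extra rate. Rahman and Wagner [5] proved binning optimal for testing against conditional independence. Escamilla, Zaidi and Wigger [6], whose paper is our starting point, extended this to vector Gaussian pairs that satisfy an equality constraint, their condition C.

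Upper bounds for other cases appear in [5], [7], [8]. The closest to ours is in Wu and Watanabe [9, Theorem 5], who credit it to concurrent work cited there. For finite alphabets and one-way communication, it bounds the exponent by Han's expression under the constraint $I(U;X|Y)\le R$, as if binning errors never occurred. Interaction is studied in [10], [11], [12]. The exact interactive exponents at positive rate in these works concern testing against independence.

In this paper we first prove a bound of the same kind for all vector Gaussian pairs and any number of rounds. We reduce it to a matrix optimization and show that its optimizer can be moved from one terminal to the other without loss. This freedom lets the detector spend part of the rate on a reply that describes its prediction residual. The reply contributes fully to the exponent, and it also exposes binning errors in the first message. On an open set of covariance pairs and at large rates, its direction can be chosen so that its own binning is harmless too. The bound is then attained. We do not determine the exponent at small rates or for all pairs.

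Some notation closes this section. Logarithms are natural. For a matrix, $|\cdot|$ is the absolute value of the determinant and $\|\cdot\|$ the operator norm. The quadratic Wasserstein distance is $\mathsf W_2$. Information quantities are computed under $P$ unless marked otherwise. We write $\mathsf D=D(P\|\bar P)$ and $\mathsf D_0=D(P_X\otimes P_Y\|\bar P)$.

## II. Formal Problem Statement

In a protocol of blocklength $n$, the terminals take turns sending messages $M=(M_1,\dots,M_j)$, where $j$ may depend on $n$. Each $M_i$ lies in a finite set $\mathcal M_i$ and is a function of its sender's sequence and the earlier messages. One terminal, fixed in advance, then computes $\hat{\mathcal H}$ from $M$ and its own sequence. Reporting this decision would cost one bit. Let

$$\alpha_n=\Pr\{\hat{\mathcal H}=1\mid\mathcal H=0\},\qquad \beta_n=\Pr\{\hat{\mathcal H}=0\mid\mathcal H=1\}.$$

**Definition 1.** An exponent $\theta$ is achievable at rate $R$ if some sequence of protocols satisfies

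$$\alpha_n\to0,\qquad \liminf_n-\tfrac1n\log\beta_n\ge\theta,\qquad \limsup_n\tfrac1n\textstyle\sum_i\log|\mathcal M_i|\le R.$$

**Definition 2 (Exponent-rate functions).** $E_\leftrightarrow(R)$ is the supremum of the achievable exponents. $E_\to(R)$ is the supremum when the sensor sends one message and the detector decides. $E_\leftarrow(R)$ is the supremum with these roles reversed.

## III. Optimal Exponent for an Open Class of Covariance Matrices

After an invertible linear map at each terminal, we may assume

$$K=\begin{bmatrix}I&A\\A^\top&I\end{bmatrix},\qquad\text{and we set}\quad N=I-A^\top A .$$

Let $-J$ and $-\bar J$ be the upper right blocks of $K^{-1}$ and $\bar K^{-1}$, so that $J=AN^{-1}$. Put $\Delta=J-\bar J$. For a matrix $L$ with singular values $\sigma_i$, define

$$T(L)=\sum_i\varphi(\sigma_i),\qquad \varphi(\sigma)=\max_{|c|<1}\Big\{\sigma c+\tfrac12\log(1-c^2)\Big\}.$$

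For a pair $\Omega=(\Omega_X,\Omega_Y)$ of positive semidefinite matrices, let

$$F=K^{-1}+\operatorname{diag}(\Omega_X,\Omega_Y),\qquad \Sigma=F^{-1}.$$

Subscripts $X$, $Y$ and $XY$ denote blocks. Define

$$r(\Omega)=\tfrac12\log|I+(I-AA^\top)\Omega_X|+\tfrac12\log|I+N\Omega_Y|,$$

$$\ell(\Omega)=\tfrac12\log\frac{|\Sigma_X||\Sigma_Y|}{|\Sigma|}-\operatorname{Tr}(\bar J^\top\Sigma_{XY})+T\big(\Sigma_X^{1/2}\bar J\,\Sigma_Y^{1/2}\big),$$

$$E^*(R)=\mathsf D-\min_{\Omega:\ r(\Omega)\le R}\ell(\Omega).\tag{1}$$

The feasible set is compact, so $E^*$ is right-continuous. Direct evaluation gives

$$\mathsf D_0=\mathsf D+\operatorname{Tr}(\bar J^\top A)+\tfrac12\log|N|,\qquad E^*(0)=\mathsf D_0-T(\bar J).\tag{2}$$

**Theorem 1.** Let $K,\bar K\succ0$ and $R\ge0$.

(a) (Reciprocity.) The minimum in (1) is attained with $\Omega_Y=0$, and also with $\Omega_X=0$.

(b) $E_\leftrightarrow(R)\le E^*(R)$.

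(c) Both $E_\to(R)$ and $E_\leftarrow(R)$ are at least $\max_{0\le\kappa\le R}\min\{E^*(R-\kappa),\,E^*(0)+\kappa\}$.

In particular, an exponent $\theta\ge E^*(0)$ that is achievable with interaction at rate $R$ is achievable with one message, in either direction, at rate $R+\theta-E^*(0)$.

*Proof:* See Section IV.

Now let $m\le q$. The other case follows by exchanging the terminals. Suppose $\operatorname{rank}\Delta=m$. For an $m\times k$ matrix $\Xi$ of rank $k$, put $\eta=\Delta^\top\Xi$ and

$$K_\Xi=I-N\eta(\eta^\top N\eta)^{-1}\eta^\top N,\qquad v(\Xi)=\operatorname{Tr}(\bar J^\top A)+\tfrac12\log|N|-T\big(\bar JK_\Xi^{1/2}\big).$$

**Condition $\mathrm C_\leftrightarrow$.** The rank of $\Delta$ is $m$, and $(\Delta N\Delta^\top)^{-1}A\Delta^\top$ has a negative, algebraically simple eigenvalue whose eigenvector $\xi$ satisfies $v(\xi)>0$.

The next theorem is the main result.

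**Theorem 2.**

(a) If $\mathrm C_\leftrightarrow$ holds, there is $R_0<\infty$ such that

$$E_\leftrightarrow(R)=E^*(R)\qquad\text{for all }R\ge R_0,$$

and two messages achieve this exponent.

(b) Let $m=q$ and let $\Delta$ be invertible. Let $\tau_1,\dots,\tau_m\in\mathbb C$ be the eigenvalues of $\Delta^{-1}J$. For all large $R$, the curve $E^*$ is parametrized by small $\lambda>0$ as

$$R=\log|\Delta N|+\sum_{i}\log\frac{\sqrt{\lambda(1+\lambda)}}{|\lambda+z_i^2|},\qquad z_i=\frac{2(1-\tau_i)\lambda}{1+\sqrt{1+4\tau_i(1-\tau_i)\lambda}},$$

$$E^*(R)=\mathsf D-\frac m2\log(1+\lambda)-\sum_i\big(z_i-\log|1+z_i|\big).$$

(c) If $\operatorname{rank}\Delta=m$ and $v(I)>0$, then, with no eigenvalue condition, as $R\to\infty$,

$$\mathsf D-E_\leftrightarrow(R)\ \sim\ \mathsf D-E^*(R)\ \sim\ \frac m2\big(|N|\,|\Delta N\Delta^\top|\big)^{1/m}e^{-2R/m}.$$

*Proof:* See Section V.

The last theorem shows that the reply is needed, and that some condition like $v>0$ is needed too. Call a class of protocols *penalized* if, for some $c>0$ and all large $R$, its exponent at rate $R$ is at most $E^*(R-c)<E^*(R)$.

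**Theorem 3.**

(a) One-way protocols from the sensor are penalized unless $A^\top\Delta$ is symmetric and negative semidefinite. The same holds for one-way protocols from the detector, with $A\Delta^\top$ in place of $A^\top\Delta$.

(b) If $\operatorname{Tr}(\bar J^\top A)+\frac12\log|N|<0$, then interactive protocols are penalized.

*Proof:* See Section VI.

**Remark 1.** Under condition C of [6], take $\Omega_Y=0$ and let $U$ be the test channel in (12) below. Given $U$, the optimal coupling in (3) with $L=\bar J$ is the one that makes $X-\bar JY-Y$ a Markov chain. Hence $\mathsf D-\ell(\Omega)=E^*(0)+I(U;Y|\bar JY)$. With $\kappa=I(U;Y|\bar JY)$, the rate $r(\Omega)+\kappa$ equals $I(U;X|\bar JY)$. Theorem 1(c) thus recovers the exponent of [6], and shows that it is also achievable with the link reversed.

## IV. Proof of Theorem 1

We begin with some facts on entropic optimal transport and four lemmas.

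A law has *cross term* $L$ if it has a density of the form $a(x)b(y)e^{x^\top Ly}$. For sequences, $x^\top Ly$ means $\sum_tx_t^\top Ly_t$. Let $\pi$ be a law with finite second moments, marginals $\mu,\nu$ and mutual information $I(\pi)$. Define

$$\mathcal T_L(\mu,\nu)=\sup_\gamma\big\{\mathbb E_\gamma[X^\top LY]-I(\gamma)\big\},\qquad \mathcal L_L(\pi)=I(\pi)-\mathbb E_\pi[X^\top LY]+\mathcal T_L(\mu,\nu)\ge0,\tag{3}$$

where $\gamma$ ranges over the couplings of $\mu$ and $\nu$.

We use the following known result [13], [14, Theorem 4.2]. If $\mu$ and $\nu$ have densities, the supremum has a unique maximizer $\gamma^*$, which is the only coupling with cross term $L$. Moreover, every law $\gamma$ with cross term $L$ satisfies $D(\pi\|\gamma)=\mathcal L_L(\pi)+D(\gamma^*\|\gamma)$, because the terms in $a$ and $b$ involve only the marginals. Thus

$$\mathcal L_L(\pi)=D(\pi\|\gamma^*)=\min\{D(\pi\|\gamma):\gamma\text{ has cross term }L\}.\tag{4}$$

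Passing $Y$ through an optimal transport kernel from $\nu$ to $\nu'$ cannot increase mutual information. Therefore

$$|\mathcal T_L(\mu,\nu)-\mathcal T_L(\mu,\nu')|\le\|L\|\,(\mathbb E_\mu\|X\|^2)^{1/2}\,\mathsf W_2(\nu,\nu'),\tag{5}$$

and likewise in $\mu$. Hence $\mathcal L_L$ is lower semicontinuous for $\mathsf W_2$.

For $\pi=\mathcal N(0,\Sigma)$ and $L=\bar J$, whiten the marginals and use the singular value decomposition. The product of bivariate normal laws with correlations $c_i$ given by $c_i/(1-c_i^2)=\sigma_i$ has the required cross term (see also [15]). So $\gamma^*=\mathcal N(0,\bar\Sigma)$ and $\mathcal L_{\bar J}(\pi)=\ell(\Omega)$. We write

$$G=\bar\Sigma^{-1},\qquad B=\Sigma_{XY}-\bar\Sigma_{XY}.$$

The matrices $\Sigma$ and $\bar\Sigma$ have equal diagonal blocks, while $F_{XY}=-J$ and $G_{XY}=-\bar J$.

Let $Z=(X,Y)$ consist of one or more independent $P$-distributed letters. A random element $W$ is *admissible* for $Z$ if the conditional law $\pi_W$ of $Z$ almost surely has cross term $J$. Put

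$$\mathcal I(W)=I(W;X|Y)+I(W;Y|X),\qquad \mathcal L(W)=\mathbb E\,\mathcal L_{\bar J}(\pi_W).$$

The first quantity is the internal information cost [16]. Our first lemma is a two-sided form of the single-letterization in [9].

**Lemma 1.** Let $W$ be admissible for $(Z_1,Z_2)$, where $Z_i=(X_i,Y_i)$ are blocks of letters. Then $W_1=(W,Y_2)$ is admissible for $Z_1$, $W_2=(W,X_1)$ is admissible for $Z_2$, and

$$\mathcal I(W)=\mathcal I(W_1)+\mathcal I(W_2),\qquad\mathcal L(W)\ge\mathcal L(W_1)+\mathcal L(W_2).$$

*Proof:* Consider a density $a(x_1,x_2)b(y_1,y_2)e^{x_1^\top Ly_1+x_2^\top Ly_2}$. Under it, the laws of $Z_1$ given $Y_2$ and of $Z_2$ given $X_1$ have cross term $L$. This proves admissibility. Also, $Y_1$ and $X_2$ are independent given $(X_1,Y_2)$. Together with the independence of $Z_1$ and $Z_2$, this gives

$$I(W;X_1X_2|Y_1Y_2)=I(WY_2;X_1|Y_1)+I(WX_1Y_1;X_2|Y_2)=I(W_1;X_1|Y_1)+I(W_2;X_2|Y_2).$$

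The other half of $\mathcal I(W)$ is treated in the same way, expanding $Y_2$ first.

Next fix $W=w$, and let $\gamma$ attain (4) for $\pi=\pi_w$ and $L=\bar J$. The conditional independence above holds under both laws, so the chain rule gives

$$D(\pi\|\gamma)\ge\mathbb E_\pi D(\pi_{Y_1|X_1Y_2}\|\gamma_{Y_1|X_1Y_2})+\mathbb E_\pi D(\pi_{X_2|X_1Y_2}\|\gamma_{X_2|X_1Y_2}).$$

For fixed $y_2$, the law $\pi_{X_1|y_2}\gamma_{Y_1|X_1,y_2}$ has cross term $\bar J$. By (4), the first term is at least $\mathbb E\,\mathcal L_{\bar J}(\pi_{Z_1|Y_2})$. Similarly, the second is at least $\mathbb E\,\mathcal L_{\bar J}(\pi_{Z_2|X_1})$. Now average over $w$. ∎

The next lemma combines the rotation method of Geng and Nair [17] with a classical constant-regression argument [18].

**Lemma 2.** If $W$ is admissible for one letter and $\mathcal I(W)<\infty$, then some $\Omega$ satisfies $r(\Omega)\le\mathcal I(W)$ and $\ell(\Omega)\le\mathcal L(W)$.

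*Proof:* Both functionals depend only on the law of the random measure $\pi_W$, whose mean is $P$. Consider all laws with mean $P$ on the $\mathsf W_2$-space of measures. They form a weakly closed set. This set is tight, because the expected fourth moment is fixed and sublevel sets of the fourth moment are $\mathsf W_2$-compact. So it is compact.

The functionals $\mathcal L$, $\mathbb E\,\mathcal L_J(\pi_W)$, $\mathbb E\operatorname{Tr}\operatorname{Cov}(\pi_W)$ and

$$\mathcal I=\mathbb E\big[D(\pi_W\|\nu_WP_{X|Y})+D(\pi_W\|\mu_WP_{Y|X})\big]$$

are expectations of nonnegative lower semicontinuous functions, so they are lower semicontinuous. If $\mathcal I<\infty$, then $I(W;Z)\le\mathcal I+I(X;Y)<\infty$. In that case $\pi_W$ has a density, and admissibility is equivalent to $\mathbb E\,\mathcal L_J(\pi_W)=0$.

The admissible elements whose $\mathcal I$ and $\mathcal L$ do not exceed the given values therefore form a compact set. Replace $W$ by a member of this set that minimizes $\mathbb E\operatorname{Tr}\operatorname{Cov}(\pi_W)$.

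Take an independent copy $(Z',W')$ and put

$$Z_1=\tfrac45Z+\tfrac35Z',\qquad Z_2=-\tfrac35Z+\tfrac45Z'.$$

These are independent with law $P$, and the rotation preserves cross terms. So $(W,W')$ is admissible for $(Z_1,Z_2)$, with $\mathcal I(W,W')=2\mathcal I(W)$ and $\mathcal L(W,W')\le2\mathcal L(W)$. By Lemma 1, the fair mixture of $(W,W',Y_2)$ for $Z_1$ and $(W,W',X_1)$ for $Z_2$ belongs to our compact set. By minimality, the extra conditioning does not reduce the conditional variance. Hence

$$\mathbb E[Y_1|W,W',Y_2]=\mathbb E[Y_1|W,W'],\qquad \mathbb E[X_2|W,W',X_1]=\mathbb E[X_2|W,W'].$$

Let $\psi_w$ be the gradient, near $0$, of the logarithm of the characteristic function of the centered $\nu_w$. For almost all $(w,w')$, the first identity gives $4\psi_w(-3u)+3\psi_{w'}(4u)=0$ for small $u$. So almost all $\psi_w$ agree near $0$ with one function $\psi$, and $\psi(-\frac34u)=-\frac34\psi(u)$. Iterating this relation and using differentiability at $0$ shows that $\psi$ is linear.

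Thus $\nu_w$ has the moments of a Gaussian law and is Gaussian, with a covariance that does not depend on $w$. The second identity gives the same for $\mu_w$. By uniqueness of the coupling with cross term $J$, the law $\pi_w$ is Gaussian with a fixed covariance $\Sigma\preceq K$. Then $\Sigma^{-1}-K^{-1}$ is positive semidefinite and block diagonal. Its blocks form an $\Omega$ with $r(\Omega)=\mathcal I(W)$ and $\ell(\Omega)=\mathcal L(W)$. ∎

**Lemma 3 (Transfer).** Let $\Delta\ne0$ and let $(\Omega_X,\Omega_Y)$ attain (1). For every $\Omega_Y'\neq\Omega_Y$ with $0\preceq\Omega_Y'\preceq\Omega_Y$ there is $\Omega_X'$, depending continuously on $\Omega_Y'$, such that $(\Omega_X',\Omega_Y')$ attains (1). Moreover, $E^*$ is strictly increasing.

*Proof:* We first derive an identity that holds at every $\Omega$. We have

$$G\Sigma=\begin{bmatrix}I-\bar JB^\top&G_XB\\G_YB^\top&I-\bar J^\top B\end{bmatrix},\qquad F\bar\Sigma=\begin{bmatrix}I+JB^\top&-F_XB\\-F_YB^\top&I+J^\top B\end{bmatrix}.\tag{6}$$

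The lower right blocks of $(G\Sigma)(F\bar\Sigma)=I$ and $F(\Sigma-\bar\Sigma)G=G-F$ read

$$(I-\bar J^\top B)(I+J^\top B)=I+G_YB^\top F_XB,\qquad (I+J^\top B)G_Y=F_Y(I-B^\top\bar J).\tag{7}$$

Define

$$\Psi_X=F_X^{1/2}BG_YB^\top F_X^{1/2},\qquad\Psi_Y=F_Y^{1/2}B^\top G_XBF_Y^{1/2},\qquad Q=F_X^{1/2}(B-B\bar J^\top B)F_Y^{1/2}.$$

Equations (7) and their counterparts with the terminals exchanged give a form of Hua's identity [19]:

$$QQ^\top=\Psi_X+\Psi_X^2,\qquad Q^\top Q=\Psi_Y+\Psi_Y^2.\tag{8}$$

So $\Psi_X$ and $\Psi_Y$ are the same function of $QQ^\top$ and $Q^\top Q$, respectively. It follows that $\Psi_XQ=Q\Psi_Y$.

By (4), $2\ell=\operatorname{Tr}(G\Sigma)-\log|G\Sigma|-m-q$, and $G$ minimizes this expression over its diagonal blocks. The Hessian in $G$ is positive definite, so $G$ is smooth in $F$. Along any smooth path, then, $2\dot\ell=\operatorname{Tr}[(\Sigma-\Sigma G\Sigma)\dot F]$. The diagonal blocks of $\Sigma G\Sigma-\Sigma$ are $BG_YB^\top$ and $B^\top G_XB$. With $\Phi_X=F_X^{-1/2}\dot F_XF_X^{-1/2}$ and $\Phi_Y$ defined likewise,

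$$2\dot r=\operatorname{Tr}\Phi_X+\operatorname{Tr}\Phi_Y,\qquad2\dot\ell=-\operatorname{Tr}(\Psi_X\Phi_X)-\operatorname{Tr}(\Psi_Y\Phi_Y).\tag{9}$$

Since $\Delta\neq0$, we have $B\ne0$ and $\Psi_X\ne0$ everywhere. Additional rate therefore strictly reduces $\ell$, and $E^*$ is strictly increasing.

Now move $\Omega_Y$ linearly to $\Omega_Y'$ over $s\in[0,1]$. Then $\Theta=-\Phi_Y$ is positive semidefinite and nonzero. Let $F_X$ solve

$$\Phi_X=\frac{\operatorname{Tr}\Theta}{\operatorname{Tr}(Q\Theta Q^\top)}\,Q\Theta Q^\top .\tag{10}$$

While the denominator is positive, $\Omega_X$ increases and $r$ is constant. Also,

$$\operatorname{Tr}(\Psi_X\Phi_X)=\operatorname{Tr}\Theta\cdot\frac{\operatorname{Tr}[\Theta\Psi_Y(\Psi_Y+\Psi_Y^2)]}{\operatorname{Tr}[\Theta(\Psi_Y+\Psi_Y^2)]}\ge\operatorname{Tr}(\Theta\Psi_Y),$$

by Chebyshev's sum inequality in an eigenbasis of $\Psi_Y$. So $\dot\ell\le0$, and every point of the path attains (1).

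At a minimizer with $s<1$ we must have

$$\operatorname{Tr}(Q\Theta Q^\top)\ge\operatorname{Tr}(\Theta\Psi_Y)\ge\|\Psi_X\|\operatorname{Tr}\Theta.\tag{11}$$

The first inequality follows from (8). If the second failed, take $\Phi_X$ along the top eigenvector of $\Psi_X$, with trace slightly below $\operatorname{Tr}\Theta$. By (9), this would reduce both $r$ and $\ell$.

On the compact feasible set, the right side of (11) is bounded away from zero. So the solution of (10) exists up to $s=1$. It depends continuously on $\Omega_Y'$, because the vector field is smooth near the path. ∎

For achievability, let $\Omega=(\Omega_X,\eta\eta^\top)$ with $\eta$ of size $q\times k$. With independent standard normal vectors $\zeta_1,\zeta_2$, put

$$U=\Omega_X^{1/2}X+\zeta_1,\qquad S=\eta^\top\big(Y-\mathbb E_P[Y|U]\big)+\zeta_2.\tag{12}$$

If $k=0$, then $S$ is absent. Extend both $P$ and $\bar P$ by these two kernels. Let $\iota=I(S;X,U)$. Under $P$ we have $\operatorname{Cov}(Z|U,S)=\Sigma$, and the two terms of $r(\Omega)$ are

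$$r_1=I(U;X)-I(U;Y),\qquad r_2=I(S;Y,U)-\iota.$$

With $K_{Y|S}=\operatorname{Cov}_P(Y|S)$, define

$$V=\mathsf D_0-T\big(\bar JK_{Y|S}^{1/2}\big)-\|\bar J\|\sqrt{2q\iota},\qquad g=G_XB\eta,\qquad h=\Sigma_X^{-1}\Sigma_{XY}\eta .$$

**Lemma 4.** For every $\kappa\ge0$, the exponent $\min\{\mathsf D-\ell(\Omega),\,V+\kappa\}$ is achievable:

1. with one message from the sensor at rate $r(\Omega)+\kappa$, if $k=0$;
2. with two messages at rate $r(\Omega)+\kappa+\iota$;
3. with two messages at rate $r(\Omega)+\kappa$, if $k=1$ and $h=\tau g$ for some $\tau<0$.

*Proof:* Call a tuple of sequences $\epsilon$-typical if its empirical second-moment matrix is within $\epsilon$ of its covariance under $P$. Its *empirical information* is the mutual information of the centered Gaussian law with these empirical moments. Fix $\epsilon_1\ll\epsilon_2\ll\epsilon_3\ll\epsilon_4\ll\delta$.

*Protocol.* Draw $e^{n(I(U;X)+\delta)}$ codewords $U(i)$ from $P_U^n$ and assign them at random to $e^{n(r_1+\kappa+2\delta)}$ bins. Independently, draw $e^{n(I(S;Y,U)+\delta)}$ codewords $S(l)$ from $P_S^n$. In part 3, assign the latter at random to $e^{n(r_2+2\delta)}$ bins. Any failed search below is signalled and leads to $\hat{\mathcal H}=1$.

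- The sensor finds the first $U(i)$ that is $\epsilon_1$-typical with $X^n$, and sends its bin.
- The detector finds the first $U(j)$ in that bin that is $\epsilon_2$-typical with $Y^n$. In part 1 it then declares $0$.
- Otherwise the detector finds the first $S(l)$ that is $\epsilon_3$-typical with $(Y^n,U(j))$.
- In part 2 it sends $l$. The sensor declares $0$ if and only if $(X^n,U(i),S(l))$ is $\epsilon_4$-typical.
- In part 3 it sends the bin of $l$. The sensor declares $0$ if and only if every codeword in that bin has empirical information at most $\iota+\delta$ with $(X^n,U(i))$. This one-sided test adapts the rules of [3], [4].

*Type-I error.* Gaussian log-likelihood ratios are affine in the empirical second moments, so the usual covering and packing lemmas apply. The noise $Y^n-A^\top X^n$ is independent of $(X^n,U(i))$. With probability tending to one, therefore, $(X^n,Y^n,U(i))$ is $\epsilon_2$-typical, $j=i$, and $S(l)$ is found.

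Given $(X^n,Y^n,U(j))$, the law of $S(l)$ is invariant under the rotations of $\mathbb R^n$ that fix the rows of $Y^n$ and $U(j)$. Its component orthogonal to these rows thus has inner products $o(n)$ with the rows of $X^n$. So all four sequences are $\epsilon_4$-typical with high probability, and $S(l)$ passes either test.

In part 3, the bin holds on average at most $e^{n(\iota-\delta)}$ other codewords. By the spherical cap bound, a codeword drawn independently of $(X^n,U(i))$ exceeds the threshold with probability at most $e^{-n(\iota+\delta-o(1))}$. The bins are independent of the codewords, so a union bound gives $\alpha_n\to0$.

*Type-II error.* We take a union bound over the indices and apply Cramér's theorem to the empirical second moments. Its rate function is the divergence of the centered Gaussian law $\tilde P$ with these moments from the sampling law. The constraint sets are compact and the rate function is lower semicontinuous, so in the limit $\delta\to0$ we may set all tolerances to zero.

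Suppose first that $j=i$. For fixed indices the sampling law is $\bar P_{XY}P_UP_S$, and $\tilde P$ agrees with $P$ on $(X,U)$ and on $(Y,U,S)$. After counting the pairs $(i,l)$, the exponent is at least the minimum of

$$D(\tilde P\|\bar P_{XY}P_UP_S)-I(U;X)-I(S;Y,U)=D(\tilde P\|\bar P_{XYUS}).$$

Let $\gamma$ be obtained from $P_{XYUS}$ by changing the conditional covariance of $Z$ given $(U,S)$ from $\Sigma$ to $\bar\Sigma$. The quadratic function $\log(d\gamma/d\bar P_{XYUS})$ has no term that couples $x$ with $y$. By (6), its term coupling $x$ with $s$ is $x^\top gs$. Its mean under $P$ is $\mathsf D-\ell(\Omega)$. With $e=\tilde{\mathbb E}[XS^\top]-\mathbb E[XS^\top]$, we get

$$D(\tilde P\|\bar P_{XYUS})\ge\tilde{\mathbb E}\log\frac{d\gamma}{d\bar P_{XYUS}}=\mathsf D-\ell(\Omega)+\operatorname{Tr}(g^\top e).$$

In parts 1 and 2 the last term vanishes. In part 3, acceptance forces

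$$\iota\ge\tilde I(S;X,U)\ge\tilde{\mathbb E}\log\frac{p(S|X,U)}{p(S)}=\iota+h^\top e,$$

where $p$ denotes densities under $P$. Hence $g^\top e=h^\top e/\tau\ge0$. In all three parts this case has exponent at least $\mathsf D-\ell(\Omega)$.

Suppose next that $j\ne i$, and write $\hat U$ for $U(j)$. The sampling law is $\bar P_{XY}P_UP_{\hat U}P_S$, and $\tilde P$ agrees with $P$ on $(X,U)$ and on $(Y,\hat U,S)$. Acceptance forces $\tilde I(X;S)\le\iota$. The expected number of triples $(i,j,l)$ with $i$ and $j$ in one bin has exponent $I(U;X)+I(U;Y)+I(S;Y,U)-\kappa$. So this case has exponent at least the minimum of

$$\kappa+D(\tilde P\|\bar P_{XY}P_{U|X}P_{\hat US|Y})\ \ge\ \kappa+D(\tilde P_{XYS}\|\bar P_{XY}P_{S|Y})\ =\ \kappa+\mathsf D_0+\tilde I(X;Y,S)-\tilde{\mathbb E}[X^\top\bar JY].$$

Split the last expectation into the conditional covariance given $S$ and the conditional means. By (3) and $\widetilde{\operatorname{Cov}}(X|S)\preceq I$, the first part is at most $\tilde I(X;Y|S)+T(\bar JK_{Y|S}^{1/2})$. Since $\tilde{\mathbb E}\|\tilde{\mathbb E}[X|S]\|^2\le2\tilde I(X;S)$, the second is at most $\|\bar J\|\sqrt{2q\iota}$. The exponent is thus at least $V+\kappa$.

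Finally, fix good codebooks by Markov's inequality and let $\delta\to0$ slowly with $n$. ∎

We can now prove the theorem. If $\Delta=0$, then $\ell\equiv0$ and (a) is trivial. Otherwise (a) follows from Lemma 3 with $\Omega_Y'=0$, and from its counterpart with the terminals exchanged. Part (c) follows from (a) and Lemma 4 with $k=0$, where $V=E^*(0)$ by (2).

For (b), note that each value of $M$ corresponds to a product set of pairs $(x^n,y^n)$. So the conditional law of $(X^n,Y^n)$ given $M$ has cross term $J$ under $P$, and cross term $\bar J$ under $\bar P$. Say that the detector decides. For each value of $M$, the law $P_{Y^n|M}\bar P_{X^n|Y^nM}$ also has cross term $\bar J$. Data processing, the chain rule and (4) give

$$(1-\alpha_n)\log\frac1{\beta_n}-\log2\le D(P_{MY^n}\|\bar P_{MY^n})\le n\mathsf D-\mathcal L(M).\tag{13}$$

Each message contributes to only one of the two terms of $\mathcal I(M)$, so $\mathcal I(M)\le H(M)\le nR+o(n)$. Apply Lemma 1 repeatedly, choose a letter uniformly at random, and apply Lemma 2. This yields

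$$\mathsf D-\mathcal L(M)/n\le E^*\big(\mathcal I(M)/n\big).\tag{14}$$

Letting $n\to\infty$ proves (b). ∎

## V. Proof of Theorem 2

We first describe $\ell$ at large rates.

**Lemma 5.** We always have $\ell(\Omega)\le\frac12\operatorname{Tr}(\Sigma_X\Delta F_Y^{-1}\Delta^\top)$. In particular, $E^*(R)\to\mathsf D$. Along any sequence with $\Omega_Y$ bounded and $\ell(\Omega)\to0$,

$$\ell(\Omega)=\tfrac12\operatorname{Tr}(\Sigma_X\Delta F_Y^{-1}\Delta^\top)+o(\operatorname{Tr}\Sigma_X).$$

If moreover $\operatorname{rank}\Delta=m$, then $\Sigma_X\to0$ and all eigenvalues of $\Omega_X$ tend to infinity.

*Proof:* The laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\bar\Sigma)$ have the same $X$-marginal. With $C=JF_Y^{-1}-\bar JG_Y^{-1}$, the chain rule gives

$$\ell(\Omega)=D\big(\mathcal N(0,F_Y^{-1})\,\|\,\mathcal N(0,G_Y^{-1})\big)+\tfrac12\operatorname{Tr}(\Sigma_XCG_YC^\top).$$

Replacing $G_Y$ by $F_Y$ gives the divergence from another law with cross term $\bar J$, so (4) yields the upper bound. If $\ell\to0$ with $F_Y$ bounded, the first term forces $G_Y-F_Y\to0$, and the second gives the matching lower bound. The last claims follow from $F_X^{-1}\preceq\Sigma_X\preceq I$. ∎

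### A. Minimizers with a bounded reply

Assume $\operatorname{rank}\Delta=m$. By Theorem 1(a), some $(0,\Omega^R)$ attains (1) at rate $R$. Let $F^R=N^{-1}+\Omega^R$. Lemma 5 with the terminals exchanged, together with $(F^R)^{-1}\preceq\Sigma_Y\preceq I$, gives $\Delta(F^R)^{-1}\Delta^\top\to0$. For $\Xi$ in a bounded set, define

$$\eta_R(\Xi)=\Omega^R(F^R)^{-1}\Delta^\top\Xi=\Delta^\top\Xi-N^{-1}(F^R)^{-1}\Delta^\top\Xi .$$

Then $\eta_R(\Xi)\to\Delta^\top\Xi$ uniformly. Also $\eta_R=(\Omega^R)^{1/2}C_R$, where $C_R=(\Omega^R)^{1/2}(F^R)^{-1}\Delta^\top\Xi$ satisfies

$$C_R^\top C_R\preceq\Xi^\top\Delta(F^R)^{-1}\Delta^\top\Xi\to0 .$$

So $\eta_R\eta_R^\top\preceq\frac12\Omega^R$ for large $R$. Lemma 3 now provides minimizers

$$\Omega(R,\Xi)=\big(\Omega_X(R,\Xi),\ \eta_R(\Xi)\eta_R(\Xi)^\top\big)\tag{15}$$

of (1) that are continuous in $\Xi$.

By Lemma 5, both $\Sigma_X$ and $\operatorname{Cov}(X|U)=(I+\Omega_X)^{-1}$ tend to $0$, uniformly in $\Xi$. In (12) we thus have $\iota\to0$ and

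$$K_{Y|S}\to I-N\eta(I+\eta^\top N\eta)^{-1}\eta^\top N,\qquad\eta=\Delta^\top\Xi .$$

This limit tends to $K_\Xi$ when $\Xi$ is multiplied by a growing scalar, which does not change $v(\Xi)$. By (2), we conclude:

> (∗) If $v(\Xi_0)>0$, then after $\Xi_0$ is scaled up, the minimizers (15) satisfy $V>\mathsf D$ for all $\Xi$ near $\Xi_0$ and all large $R$.

### B. Part (a)

Let $\tau_0<0$ and $\xi_0$ be the eigenvalue and eigenvector in $\mathrm C_\leftrightarrow$, scaled as in (∗). We seek $\xi$ near $\xi_0$ for which (15) meets the condition in part 3 of Lemma 4.

Block inversion gives

$$\Sigma_{XY}=\Sigma_XJF_Y^{-1},\qquad \Sigma_Y=F_Y^{-1}+F_Y^{-1}J^\top\Sigma_XJF_Y^{-1},\qquad G_X\Sigma_X=I+\bar JG_Y^{-1}\bar J^\top\Sigma_X,$$

and $G_Y^{-1}\preceq\Sigma_Y\preceq I$. Since $\Sigma_X\to0$,

$$h=JF_Y^{-1}\eta_R,\qquad g=(G_X\Sigma_{XY}-\bar J\Sigma_Y)\eta_R=\Delta F_Y^{-1}\eta_R+o(1).$$

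Furthermore, $F_Y^{-1}\eta_R=N\eta_R/(1+\eta_R^\top N\eta_R)$ and $JN=A$. So the continuous maps

$$f_R(\xi,\tau)=(1+\eta_R^\top N\eta_R)(h-\tau g)$$

converge uniformly near $(\xi_0,\tau_0)$ to

$$f(\xi,\tau)=(A\Delta^\top-\tau\Delta N\Delta^\top)\,\xi .$$

Restrict $\xi$ to the hyperplane $\xi_0^\top\xi=\|\xi_0\|^2$, so that domain and range both have dimension $m$. We have $f(\xi_0,\tau_0)=0$. The derivative $f'$ at this point is invertible, because the eigenvalue is algebraically simple.

For large $R$, the map $u\mapsto u-(f')^{-1}f_R(u)$ therefore sends a fixed small closed ball around $(\xi_0,\tau_0)$ into itself. By Brouwer's theorem, $f_R$ has a zero in this ball. There $h=\tau g$ with $\tau<0$, and $V>\mathsf D$. Part 3 of Lemma 4, with $\kappa=0$, achieves $\mathsf D-\ell=E^*(R)$ at rate $R$. Theorem 1(b) is the matching converse.

### C. Part (b)

Take a minimizer with $\Omega_Y=0$. It has $r(\Omega)=R$, because $E^*$ is strictly increasing. For large $R$, Lemma 5 gives $\Omega_X\succ0$. Stationarity in (9) then gives $\Psi_X=\lambda I$ for some $\lambda>0$. So $B$ is invertible and

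$$G_YB^\top F_XB=\lambda I.\tag{16}$$

Put $\Gamma=-\bar J^\top B$. By (7), $I+J^\top B=(1+\lambda)(I+\Gamma)^{-1}$. Hence

$$J^\top B=(\lambda I-\Gamma)(I+\Gamma)^{-1},\qquad\Delta^\top B=(\lambda I+\Gamma^2)(I+\Gamma)^{-1}.\tag{17}$$

The matrix $(\Delta^\top B)^{-1}J^\top B$ has eigenvalues $\tau_i$. So the eigenvalues $z_i$ of $\Gamma$, suitably ordered, satisfy $\tau_i(\lambda+z_i^2)=\lambda-z_i$.

The two matrices in (6) are inverses of each other. Jacobi's formula for complementary minors gives

$$\frac{|G_Y|}{|F_Y|}=|G\Sigma|=\frac{|I+\Gamma|}{|I+JB^\top|}=\frac{|I+\Gamma|^2}{(1+\lambda)^m}.\tag{18}$$

Therefore

$$\ell(\Omega)=\operatorname{Tr}\Gamma-\log|I+\Gamma|+\tfrac m2\log(1+\lambda).$$

Taking determinants in (16) and (17) and using (18) gives

$$|F_X||F_Y|=\frac{(\lambda(1+\lambda))^m|\Delta|^2}{|\lambda I+\Gamma^2|^2}.$$

Since $R=\frac12\log(|F_X||F_Y|)+\log|N|$, these are the stated formulas for $E^*$ and $R$.

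As $R\to\infty$ we have $\Sigma_X\to0$, so $B\to0$ and $\Gamma\to0$. Then $\ell\to0$ forces $\lambda\to0$. Thus $z_i$ is the root of its equation that tends to $0$, which is the stated one. The expression for $R$ is $-\frac m2\log\lambda$ plus a function analytic at $0$, so it determines the small parameter $\lambda$ uniquely.

### D. Part (c)

For $\Omega_Y=0$, the rate constraint reads $|F_X|\le e^{2R}/|N|$. Along minimizers, Lemma 5 and $\Sigma_X=(F_X-JNJ^\top)^{-1}$ give

$$\ell=\big(\tfrac12+o(1)\big)\operatorname{Tr}(F_X^{-1}\Delta N\Delta^\top)\ge\big(\tfrac m2+o(1)\big)\big(|N||\Delta N\Delta^\top|\big)^{1/m}e^{-2R/m},$$

by the arithmetic–geometric mean inequality. Taking $F_X$ proportional to $\Delta N\Delta^\top$ is feasible for large $R$ and matches this bound.

Now apply part 2 of Lemma 4 to (15), with $\Xi$ a large multiple of $I$ and $\kappa=0$. By (∗) and $\iota\to0$, for every $\epsilon>0$ and all large $R$,

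$$E^*(R-\epsilon)\le E_\leftrightarrow(R)\le E^*(R).$$

This gives the same asymptotics for $E_\leftrightarrow$. ∎

## VI. Proof of Theorem 3

Each hypothesis implies $\Delta\neq0$. For (b), this is because $\operatorname{Tr}(J^\top A)+\frac12\log|N|=T(J)\ge0$. So $E^*$ is strictly increasing. For a given protocol, define $\kappa$ by

$$n\kappa=I(M;X^n)+I(M;Y^n)-H(M)=I(X^n;Y^n)-I(X^n;Y^n|M).$$

Then $\mathcal I(M)=H(M)-n\kappa$, so $\kappa\ge0$. Put $f(A)=-\frac12\log|I-A^\top A|-\operatorname{Tr}(\bar J^\top A)$. By (3),

$$\mathcal L(M)=nf(A)-n\kappa+\mathbb E\,\mathcal T_{\bar J}(\mu_M,\nu_M).\tag{19}$$

We will show that, for a constant $c_0>0$,

$$\mathcal L(M)/n\ge c_0-\kappa-\|\bar J\|\sqrt{8m\kappa}.\tag{20}$$

This suffices. Choose $c>0$ so that the right side is at least $c_0/2$ whenever $\kappa\le c$. Use (20) when $\kappa\le c$, and (14) when $\kappa>c$. By (13), the exponent is at most $\max\{\mathsf D-c_0/2,\ E^*(R-c)\}$. For large $R$ this equals $E^*(R-c)$.

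*(a)* Here $n\kappa=I(M;Y^n)$. The gradient of $f$ at $A$ is $\Delta$. By hypothesis, some $L$ with $L+L^\top\preceq0$ has $\operatorname{Tr}(\Delta^\top AL)<0$. Indeed, take $L$ antisymmetric if $A^\top\Delta$ is not symmetric. Otherwise take $L=-uu^\top$ for an eigenvector $u$ with positive eigenvalue. For small $\epsilon>0$, the matrix $C=e^{\epsilon L}$ then satisfies $\|C\|\le1$ and $c_0:=f(A)-f(AC)>0$.

Let $Y_t'$ be $C^\top Y_t$ plus independent $\mathcal N(0,I-C^\top C)$ noise, and let $\nu_M'$ be the law of $Y'^n$ given $M$. Since $I(X^n;Y'^n|M)\le I(X^n;Y'^n)$, this coupling gives

$$\mathbb E\,\mathcal T_{\bar J}(\mu_M,\nu_M')\ge-nf(AC).$$

As in [7], we use Talagrand's inequality $\mathsf W_2^2(\nu,\mathcal N(0,I))\le2D(\nu\|\mathcal N(0,I))$ [20]. Both $I(M;Y^n)$ and $I(M;Y'^n)$ are at most $n\kappa$, so $\mathbb E\,\mathsf W_2^2(\nu_M,\nu_M')\le8n\kappa$. Now (5), (19) and the Cauchy–Schwarz inequality give (20). The reverse direction is symmetric.

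*(b)* Here we take $c_0=f(A)>0$. Given $M$, draw $X^n\sim\mu_M$ and $Y^n\sim\nu_M$ independently, and call the resulting law $\tilde P$. Each value of $M$ corresponds to a product set, so $M$ is still a function of $(X^n,Y^n)$. Hence $\tilde I(X^n;Y^n)=n\kappa$, and $\tilde{\mathbb E}\|\tilde{\mathbb E}[Y^n|X^n]\|^2\le2n\kappa$. Therefore

$$\mathbb E\,\mathcal T_{\bar J}(\mu_M,\nu_M)\ge\tilde{\mathbb E}\sum_tX_t^\top\bar JY_t\ge-n\|\bar J\|\sqrt{2m\kappa},$$

and (19) gives (20). ∎

## VII. Discussion

Condition $\mathrm C_\leftrightarrow$ is open in $(K,\bar K)$. So is the requirement that neither $A^\top\Delta$ nor $A\Delta^\top$ be symmetric and negative semidefinite. We now show that these conditions can hold together whenever $2\le m\le q$, for every null hypothesis with $\operatorname{rank}A=m$.

After local rotations, $A=[\operatorname{diag}(a_1,\dots,a_m)\ \ 0]$ with $0<a_i<1$. Choose $\bar K$ so that

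$$\Delta=\epsilon\,[\operatorname{diag}(-1,1,\dots,1)\ \ 0],\qquad\epsilon>0 .$$

The matrix in $\mathrm C_\leftrightarrow$ is then diagonal, with exactly one negative entry. The corresponding eigenvector is the first unit vector $\xi$, and $K_\xi=\operatorname{diag}(a_1^2,1,\dots,1)$. As $\epsilon\to0$,

$$v(\xi)\to\varphi\Big(\frac{a_1}{1-a_1^2}\Big)-\varphi\Big(\frac{a_1^2}{1-a_1^2}\Big)>0 .$$

Both $A^\top\Delta$ and $A\Delta^\top$ have a positive eigenvalue. So there is a nonempty open set of covariance pairs on which, at all large rates, two messages are optimal among all protocols and one message in either direction is strictly worse.

For $m=q$ we have $K_I=A^\top A$, and $v(I)\to T(J)-T(J(A^\top A)^{1/2})$ as $\bar K\to K$. This limit is positive if $A\ne0$. Theorem 2(c) then covers every $\bar K$ near $K$ with $\Delta$ invertible.

**Example 1.** Let $m=q=2$, with identity marginal covariances under both hypotheses. Let the cross-covariance be $\operatorname{diag}(0.8,0.8)$ under $\mathcal H=0$ and $\operatorname{diag}(0.9,0)$ under $\mathcal H=1$. Then

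$$J=\tfrac{20}9I,\qquad\bar J=\operatorname{diag}\big(\tfrac{90}{19},0\big),\qquad(\tau_1,\tau_2)=\big(-\tfrac{38}{43},1\big),\qquad v(\xi)\approx0.177 .$$

Condition $\mathrm C_\leftrightarrow$ holds. For all large $R$, the interactive exponent is given exactly by Theorem 2(b), with $\mathsf D\approx0.665$ and $\mathsf D-E_\leftrightarrow(R)\approx0.724\,e^{-R}$. Both one-way exponents are penalized.

Taken alone, the second coordinate is a test against independence. By Theorem 3(b) it is penalized however many rounds are used. In the joint problem this penalty disappears: the two coordinates are binned together, and the detector's scalar reply exposes the decoding errors of both.

## References

[1] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

[2] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, 1987.

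[3] H. Shimokawa, T. S. Han, and S. Amari, "Error bound of hypothesis testing with data compression," in *Proc. IEEE ISIT*, 1994.

[4] Y. Kochman and L. Wang, "Improved random-binning exponent for distributed hypothesis testing," arXiv:2306.14499.

[5] M. S. Rahman and A. B. Wagner, "On the optimality of binning for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[6] P. Escamilla, A. Zaidi, and M. Wigger, "Some results on the vector Gaussian hypothesis testing problem," arXiv:2005.06822.

[7] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Error exponents in distributed hypothesis testing of correlations," in *Proc. IEEE ISIT*, 2019.

[8] Z. Wen and A. Gohari, "A new upper bound for distributed hypothesis testing using the auxiliary receiver approach," arXiv:2409.14148.

[9] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403.

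[10] Y. Xiang and Y.-H. Kim, "Interactive hypothesis testing with communication constraints," in *Proc. Allerton Conf.*, 2012.

[11] G. Katz, P. Piantanida, and M. Debbah, "Collaborative distributed hypothesis testing," arXiv:1604.01292.

[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100.

[13] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, no. 1, 1975.

[14] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2022.

[15] H. Janati, B. Muzellec, G. Peyré, and M. Cuturi, "Entropic optimal transport between unbalanced Gaussian measures has a closed form," in *Proc. NeurIPS*, 2020.

[16] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

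[17] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[18] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[19] L.-K. Hua, "Inequalities involving determinants," *Acta Math. Sinica*, vol. 5, 1955.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, no. 3, 1996.
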